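# The Randomized $k$-Canadian Traveller Problem Beyond Disjoint Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-Canadian Traveller Problem ($k$-CTP), an agent must go from $s$ to $t$ in a known graph in which at most $k$ unknown edges are blocked. The optimal randomized competitive ratio is $k+1$ when the $s$–$t$ paths are node-disjoint, and it has been open whether this ratio can be achieved on all graphs. We show that it cannot, for any $k\ge3$, and we prove a lower bound of $k+\Omega(k^{1/3})$. The bound holds on apex trees, the graphs that become trees when $s$ or $t$ is deleted. On this class we give a $(k+O(k^{1/3}\log^3k))$-competitive algorithm, so the exponent $1/3$ is exact there.

We then consider arbitrary graphs with a prediction of the blocked edges. If the number of prediction errors is known to be $o(k)$, we obtain the asymptotically optimal ratio $(1+o(1))k$. In both settings, the tradeoff between consistency and robustness that Bampis, Escoffier and Xefteris conjectured for disjoint paths is achieved up to a factor $1+o(1)$ in the robustness.

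## 1 Introduction

The Canadian Traveller Problem of Papadimitriou and Yannakakis [12] models navigation with an unreliable map. In the version $k$-CTP, due to Bar-Noy and Schieber [3], we are given an undirected graph $G$ with positive edge costs, two vertices $s,t$ and an integer $k$. An unknown set $F$ of at most $k$ edges is blocked, and $s,t$ remain connected in $G-F$. An agent walks from $s$ to $t$, and learns whether an edge is blocked when it visits an endpoint of that edge.

Let $ALG$ be the length of the walk and $OPT$ the distance from $s$ to $t$ in $G-F$. A randomized algorithm is $r$-competitive if $\mathbb E[ALG]\le r\cdot OPT$ for every $F$ fixed in advance.

Westphal [14] proved that the optimal deterministic ratio is $2k+1$, and that randomized algorithms cannot beat $k+1$. His instances are *path-disjoint*: their $s$–$t$ paths share only $s$ and $t$. On such graphs the ratio $k+1$ is achieved by an algorithm of Bender and Westphal [5], corrected by Shiri and Salman [13]. Demaine et al. [10] obtained $k+1$ when $G-t$ is a tree and all paths have equal cost, and gave a pseudo-polynomial algorithm with ratio $(1+\sqrt2/2)k+O(1)$. Memoryless randomized algorithms cannot beat $2k+O(1)$ [8]. Better deterministic ratios are known for unit-weighted outerplanar graphs [4] and solid grids [6].

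The closest earlier lower bound is due to Bergé, Hemery, Rimmel and Tomasik [7]. They showed, on an apex tree with three paths, that no randomized algorithm has ratio $|F|+1$ simultaneously for all $F$. That requirement is stronger than a ratio of $k+1$ for a given bound $k$. For a given $k$, we know of no earlier lower bound above $k+1$.

Bampis, Escoffier and Xefteris [2] studied $k$-CTP in the learning-augmented framework [11]. The agent receives a set $B$ of at most $k$ edges predicted to be blocked. An algorithm is $[a,b]$-competitive if its ratio is at most $a$ when $B=F$ (consistency) and at most $b$ otherwise (robustness). For $0<\epsilon\le k$, they proved that consistency $1+\epsilon$ forces robustness at least $k+k/\epsilon$, even on path-disjoint graphs with at most two errors. On path-disjoint graphs they achieved $k+4k/\epsilon$, and conjectured that $k+k/\epsilon$ is the true value. They restricted their randomized algorithms to these graphs because the ratio $k+1$ was not known in general.

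### 1.1 Our Contribution

We show that this restriction cannot simply be dropped, and we measure the cost of going beyond it. Table 1 lists the results.

**Table 1.** Randomized competitive ratios. Here $\eta=|B\triangle F|$ is the prediction error, and $\delta\in\{\frac12,\frac13,\dots\}$ is a parameter.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Apex trees, no prediction | $k+\Omega(k^{1/3})$ (Theorem 1) | $k+O(k^{1/3}\log^3k)$ (Theorem 2) |
| All graphs, with prediction | more than $k+1$ for $k\ge3$, even if $\eta\le5$ (Theorem 3) | $(1+15\delta)(k+2)+O(\delta^{-6}\eta)$ (Theorem 4) |

Section 3 contains the main results. In particular, no algorithm is $(k+O(1))$-competitive on all graphs, or even on planar graphs of treewidth two. Section 4 studies the dependence on the prediction error, and Section 5 derives the tradeoffs. We do not determine the leading constant for arbitrary graphs without predictions.

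Several ingredients are borrowed. Random depth-first orders on apex trees appear in [10], and randomly shifted geometric thresholds are standard in online bidding [9]. Hiding distributions proportional to squared lengths are used in search games [1]. Section 5 randomizes the interruption rule of [2].

## 2 Preliminaries

### 2.1 Apex trees

We call $G$ an *apex tree* if $G-s$ or $G-t$ is a tree, and we call the deleted vertex the *apex*. Apex trees are planar, have treewidth at most two, and include the path-disjoint graphs.

Replace the apex by one new leaf for each of its edges. Root the resulting tree at the other terminal, and delete the branches that contain no new leaf. We obtain a rooted tree $\mathcal T$ whose leaves correspond to the simple $s$–$t$ paths. The paths that use an edge are the leaves below that edge.

### 2.2 Notations

In Section 3, a path means a simple $s$–$t$ path, and $c(P)$ is its cost. To *explore* a path is to follow it to $t$ or to its first blocked edge. In the second case this edge is *found*, and the agent returns to $s$. A path is *alive* if it contains no found edge. Throughout, $P^*$ is a fixed shortest $s$–$t$ path of $G-F$.

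Our lower bounds use edges of cost $0$. Their final inequalities are strict, so they remain valid when $0$ is replaced by a sufficiently small positive cost.

## 3 Randomized bounds and algorithms

### 3.1 Lower bound

**The graph.** Fix positive integers $N,L,m$ with $NL+m=k+1$, and a real $0<\mu<1/L$. Take a complete $N$-ary tree of depth $L$, with root $t$ and edges of cost $0$. A *road* of cost $c$ to a node $v$ consists of a new vertex $u$, an edge $su$ of cost $c$, and an edge $uv$ of cost $0$, called its *gate*. We add the following roads.

- Every node of depth $j\ge1$ gets one *short* road, of cost $c_j=1-(L+1-j)\mu$.
- Every leaf also gets $m$ *long* roads, of cost $1$.

The result is an apex tree with apex $s$.

**The instances.** Let $x$ be a leaf, with root path $t=x_0,x_1,\dots,x_L=x$. Let $C(x)$ be the union of three sets:

- $A(x)$, the edges from $x_{j-1}$ to its children other than $x_j$, for $1\le j\le L$;
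- $S(x)$, the gates of the short roads of $x_1,\dots,x_L$;
- $M(x)$, the gates of the long roads of $x$.

Then $|C(x)|=k+1$. Deleting $C(x)$ and $s$ leaves the root path and one further component for each $f\in C(x)$, which we call the *pocket* of $f$. Let $y(f)$ be the least cost of an edge from $s$ into this pocket. In the instance $(x,f)$, the blocked set is $C(x)\setminus\{f\}$, and $OPT=y(f)$.

Fix a deterministic algorithm and run it with all of $C(x)$ blocked. Until it enters the pocket of $f$, it visits no endpoint of $f$, so this run agrees with its run on $(x,f)$. Hence the run is well defined until all pockets have been entered, and each pocket is eventually entered.

Write $\prec$ for the order of first entries. Call a pocket *overpaid* if it is first entered by an edge of cost greater than $y(f)$. This cost is then at least $y(f)+\mu$. The agent must pass through $s$ between pockets, so its cost on $(x,f)$ is at least

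$$T_f=y(f)+2\sum_{f'\prec f}y(f')+\mu\cdot\#\{f'\preceq f:\ f'\text{ overpaid}\}.\tag{1}$$

We use Yao's principle [15] in weighted form. Let $x$ be uniformly random, and give the instances nonnegative weights $w_f$. If an $r$-competitive randomized algorithm exists, then some deterministic algorithm satisfies

$$\mathbb E_x\sum_f w_fT_f\le r\cdot\mathbb E_x\sum_f w_f\,y(f).\tag{2}$$

**Lemma 1.** *Fix a deterministic algorithm and $x_0,\dots,x_{j-1}$. There are an ordering $v_1,\dots,v_N$ of the children of $x_{j-1}$, and roads $R_i$ into their respective subtrees, with the following property. Whenever $x_j=v_i$, the first roads taken towards the subtrees of $v_1,\dots,v_i$ are $R_1,\dots,R_i$, in this order.*

*Proof.* Block the edges that $A(x)$ and $S(x)$ contribute for the indices $1,\dots,j-1$, together with all $N$ edges from $x_{j-1}$ to its children. The vertex $x_{j-1}$ is unreachable under this set and under $C(x)$. The two sets therefore give the same observations until the agent takes a road towards the subtree of $x_j$. This holds for every choice of $x_j,\dots,x_L$, so the run against the new set defines the required ordering and roads. ∎

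The agent faces a dilemma at each depth. If it tests the children through their own short roads, it is certain to meet the blocked gate on the correct branch, whereas a ratio of $k+1$ pays for meeting each blocked edge only about half of the time. If it uses other roads, it overpays on the wrong branches.

**Theorem 1.** *Suppose that $L=\lfloor((k+1)/2304)^{1/3}\rfloor\ge1$. There is an apex tree on which no randomized algorithm has competitive ratio smaller than $k+1+L/4$.*

*Proof.* Take $N=256L^2$, $\mu=1/(32L^2)$ and $m=k+1-NL\ge8NL$. Then $c_j\ge31/32$ for all $j$.

With the notation of Lemma 1 and $x_j=v_i$, define the *waste at depth $j$* as

$$2c_j\cdot[R_i\text{ is the short road of }v_i]+\mu\cdot\#\{i'<i:\ R_{i'}\text{ is not the short road of }v_{i'}\}.$$

Sum this over the $N$ choices of $i$. Each index $i'$ contributes either $2c_j$ or $\mu(N-i')$. Since $2/\mu=N/4$, the expected waste at depth $j$ is at least

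$$\frac{31}{32}\cdot\frac1N\sum_{i=0}^{N-1}\min\{2,\mu i\}=\frac{31}{32}\left(\frac74-\frac1N\right)>1.69.$$

Thus the total waste $W$ satisfies $\mathbb E_x[W]>1.69L$. The terms of $W$ come from distinct pockets, namely pockets of $S(x)$ and overpaid pockets of $A(x)$. All of them are entered before any pocket of $M(x)$.

Set $w_f=y(f)$ on $A(x)\cup M(x)$, and $w_f=0$ on $S(x)$. Let $Y=\sum y(f)$ and $Q=\sum y(f)^2$, where both sums range over $A(x)\cup M(x)$. Neither depends on $x$. By (1),

$$\sum_f w_fT_f\ge Y^2+mW.$$

We have $Q\le NL+m\le9m/8$. Moreover,

$$\frac{Y^2}{Q}\ge2Y-Q=(k+1-L)-\sum_{f\in A(x)}(1-y(f))^2\ge k+1-L-NL(L\mu)^2=k+1-\frac{5L}4.$$

Now (2) gives

$$r\ge k+1-\frac{5L}{4}+\frac89\cdot1.69L>k+1+\frac L4.\qquad∎$$

### 3.2 A nearly matching algorithm for apex trees

Exploring paths in a random depth-first order meets each blocked edge with probability at most $1/2$, but may reach it by a needlessly long path. Exploring cheap paths first avoids this excess, but disturbs the order. Our algorithm balances the two losses.

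Let $k\ge2$ and $h=\lceil\log_2k\rceil$.

**Positions and levels.** Order the children of each node of $\mathcal T$ uniformly and independently. Number the paths from left to right, and call these numbers *positions*. The paths through an edge $f$ occupy an interval $I(f)$ of positions. Independently, draw $U$ uniformly from $[0,1)$. The *level* of a path is $\ell(P)=\ln c(P)+U$, and its *phase* is $\lfloor\ell(P)\rfloor$.

**Cells and classes.** A *cell* is an interval $J=[a,a+w)$, where $w\in\{1,\frac12,\dots,2^{-h}\}$ and $a$ is a multiple of $w$. Its counter $n_J$ is the number of failed explorations so far whose level lies in $J$. The cell is *crowded* if $wn_J>1$. Every cell containing a crowded cell is crowded, and cells of width $2^{-h}$ are never crowded. The *class* of a level is the widest uncrowded cell containing it. Classes only become finer over time.

**Rings.** A cell of width $w$ *rings* when its counter reaches one of the values

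$$\nu_1=1,\qquad \nu_{i+1}=\nu_i+\left\lceil\max\left\{\sqrt{w\nu_i},\ w^2\nu_i/256\right\}\right\rceil.\tag{3}$$

In particular, a cell that is uncrowded just before its counter increases always rings.

**Algorithm 1: ApexSearch**

```
while t is not reached:
    j ← phase of the cheapest alive path
    Clear(∞, j+1)

procedure Clear(p, θ):
    while some alive path at a position < p has level < θ:
        K ← class of the lowest level of an alive path at a position < p
        explore the leftmost alive path with level in K; halt if t is reached
        increase n_J for every cell J containing the level of this path
        for each cell J = [a, a+w) ⊇ K that rang at this exploration,
        widest first:
            q ← min{p, position of the leftmost alive path of level < a+w}
            Clear(q, min{a+4w, j+1})
```

If there is no alive path of level below $a+w$, we take $q=p$. Every exploration made during Clear$(p,\theta)$, including its recursive calls, is at a position smaller than $p$. There are at most $k+1$ explorations and at most $k(h+1)$ recursive calls.

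**Theorem 2.** *On apex trees, ApexSearch is $(k+O(k^{1/3}\log^3k))$-competitive.*

*Proof.* Scale the costs so that $OPT=1$. This does not change the distribution of the run, because the algorithm is invariant under integer shifts of the levels. Then $P^*$ has level $\ell^*=U$, and all explorations take place in phases $j\le0$. Let $g$ be the position of $P^*$. A failed exploration is *late* if it is in phase $0$ and at a position greater than $g$.

Call $f\in F$ *findable* if it is the first blocked edge of some path. Fix a cheapest such path $P_f$, independently of the random choices, and let $\lambda_f=c(P_f)$.

*Observation 1. If a findable edge $f$ lies on an alive path $P$, then $P_f$ is alive.*

If the apex is $s$, paths run upwards in $\mathcal T$. Every blocked edge of $P_f$ is then $f$ or lies above $f$, and so belongs to $P$. If the apex is $t$, no blocked edge lies above a findable edge, so $f$ is the only findable edge of $P_f$. This proves the observation.

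Consequently, $f$ can only be found in the phase of $P_f$. If it is found by exploring $P$, its *excess* $\ell(P)-\ell(P_f)$ lies in $[0,1)$. Let $X_j$ be the total excess in phase $j$, and let

$$D_j=\sum\min\{1,|\ell(P)-\ell^*|\}^2,$$

summed over the failed explorations $P$ of phase $j$. Using the final values of the counters, define for a cell $J$ of width $w$

$$\psi_J=\begin{cases}\min\{wn_J,\sqrt{wn_J}\}&\text{if }\operatorname{dist}(J,\ell^*)\ge w,\\[2pt] \min\{wn_J,\sqrt{wn_J},\,h/w\}&\text{otherwise.}\end{cases}$$

Let $\Psi_j$ be the sum of $\psi_J$ over the cells contained in $[j,j+1)$. Note that $\psi_J\ge1$ for every crowded cell.

*Observation 2. There are at most $1+3\Psi_0+D_0/192$ late explorations.*

Let $m$ denote the current lowest level of an alive path at a position at most $g$. It never decreases, and $m\le\ell^*<1$.

Consider a late exploration, with class $K$. Its call has $p>g$, and it chose the leftmost path of the lowest class. Hence $m$ is at least the upper end of $K$. Define its *type* as the widest cell $J=[a,a+w)\supseteq K$ with $a+2w\le m$, or as $J=K$ if there is no such cell. In both cases

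$$a+w\le m<a+4w.\tag{4}$$

In the first case, the upper bound holds because the parent of $J$ fails the condition.

From the first exploration of type $J$ onwards, we have $m\ge a+w$. Every exploration with level in $J$ is then at a position greater than $g$, and its class is contained in $J$. Consider the first of these explorations at which $J$ rings. It schedules a call for $J$, and this call has $q>g$.

Neither this call nor the preceding calls for wider cells explores a level below $a+w$. If the call for $J$ returns, then $m\ge\min\{a+4w,1\}$, and so $m\ge a+4w$. By (4), no exploration after this ring has type $J$.

Thus the explorations of type $J$ fit within one gap of the sequence (3). There is only one of them if $J$ is uncrowded when the first is made. Otherwise $J$ is crowded and $a+2w\le\ell^*$, and their number is at most

$$1+\sqrt{wn_J}+w^2n_J/256=1+\psi_J+w^2n_J/256.$$

Every type is $[0,1)$ or a half of a crowded cell, so there are at most $1+2\Psi_0$ types. Finally, an exploration at level $\ell$ contributes to the last term only for widths $w\le\ell^*-\ell$. The squares of these widths sum to at most $\frac43(\ell^*-\ell)^2$. The observation follows.

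*Observation 3. Outside an event of probability at most $1/k$, we have $X_j\le Ch\Psi_j$ for all $j$, where $C$ is an absolute constant.*

We first define the exceptional event. Suppose that a findable edge $f$ has at least $2h$ findable edges above it, which can only happen when the apex is $s$. Choose the $2h$ such edges $f'$ with smallest $\lambda_{f'}$, breaking ties in a fixed way. Call $f$ *bad* if all their paths $P_{f'}$ lie to the right of $I(f)$.

The path $P_{f'}$ has no blocked edge below $f'$. These $2h$ paths therefore join the root path of $f$ at distinct nodes above $f$, and $f$ is bad with probability $2^{-2h}\le k^{-2}$. From now on, assume that no edge is bad.

Suppose that $f$ is found inside nested calls $1,\dots,r$, with position bounds $\infty=p_1\ge\dots\ge p_r$. Let $K_i$ be the class of the latest exploration made directly by call $i$, and let $b_i$ be its lower end. No alive path at a position below $p_i$ has level below $b_i$. The excess of $f$ is at most

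$$|K_r|+\max\{0,\ b_r-\ell(P_f)\}.\tag{5}$$

For each $y\in(\ell(P_f),b_r]$, take the least $i$ with $b_i\ge y$, and *charge $(f,y)$ to call $i$*. The path $P_f$ is alive and has level below $y$, so its position is at least $p_i$. In particular $i\ge2$. Call $i$ was made for a cell $[a,a+w)\supseteq K_{i-1}$, and

$$a\le b_{i-1}<y\le b_i<a+4w.$$

So the values $y$ charged to this call lie in an interval of length $4w$.

Now fix a call, with position bound $p$, and a value $y$. For every edge $f$ charged to them, $I(f)$ contains a position below $p$ and a position at least $p$. Hence these edges all lie on the path at position $p$.

Suppose that there are more than $2h$ of them, and let $f$ be the lowest in $\mathcal T$. The $2h$ paths $P_{f'}$ chosen above for $f$ then have level below $y$. By Observation 1, they are alive just before $f$ is found, so their positions are at least $p$. As they lie outside $I(f)$, the edge $f$ is bad, a contradiction.

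The second terms of (5) therefore sum to at most $8hw$ for each call made for a cell of width $w$. The first term of (5) is the width of a cell that rings. If $J$ rings $r_J$ times, we obtain

$$X_j\le(8h+1)\sum_{J\subseteq[j,j+1)}|J|\,r_J.$$

By (3), $\sqrt{\nu_{i+1}}\ge\sqrt{\nu_i}+\sqrt w/3$ and $\nu_{i+1}\ge(1+w^2/256)\nu_i$. Thus $r_J=O(\min\{n_J,\sqrt{n_J/w},h/w^2\})$, which gives $wr_J=O(\psi_J)$. This proves the observation.

*Observation 4. Let $\Gamma=h^3k^{1/3}$. For every constant $\alpha>0$ and every phase $j$, we have $h\Psi_j\le\alpha D_j+O(\Gamma)$.*

Fix a width $w$, and put $d_0=\max\{w,hk^{-1/3}\}$ and $\beta=\alpha/(h(h+1))$. For a cell at distance $d\ge d_0$ from $\ell^*$, let $\bar d=\min\{1,d\}$. Then

$$\psi_J\le\sqrt{wn_J}\le\beta\bar d^{\,2}n_J+\frac{w}{4\beta\bar d^{\,2}}.$$

Over these cells of phase $j$, we have $\sum\bar d^{\,2}n_J\le D_j$ and

$$\sum\frac w{\bar d^{\,2}}\le1+2\sum_{i\ge0}\frac{w}{(d_0+iw)^2}\le1+\frac4{d_0}.$$

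They therefore contribute at most $\beta D_j+O(hk^{1/3})$.

Now consider the cells at distance less than $d_0$. If $d_0=w$, there are at most three, each with $\psi_J\le h/w\le k^{1/3}$. Otherwise their total width is at most $4d_0$. By the Cauchy–Schwarz inequality, they then contribute at most $\sqrt{4d_0k}=2\sqrt h\,k^{1/3}$. Summing over the $h+1$ widths proves the observation.

We can now bound the cost. Call a findable edge $f$ *due* if $P_f$ is in a negative phase, or if $P_f$ is in phase $0$ and $I(f)$ lies to the left of $g$. Since $g\notin I(f)$, every failed exploration that is not late finds a due edge. Paths of phase $j$ cost less than $3\exp(j)$, and $c(P)-\lambda_f\le c(P)(\ell(P)-\ell(P_f))$. Hence

$$ALG\le3+\sum_{f\text{ due}}2\lambda_f+6\cdot\#\{\text{late explorations}\}+6\sum_{j\le0}\exp(j)X_j.\tag{6}$$

The interval $I(f)$ lies to the left of $g$ with probability $1/2$, independently of $U$. With $u=\ln\lambda_f$, this gives

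$$2\lambda_f\Pr[f\text{ is due}]=\begin{cases}2\exp(u)&\text{if }u\le-1,\\(1-u)\exp(u)&\text{if }|u|\le1,\\0&\text{if }u\ge1.\end{cases}$$

In all cases this is at most $1-\frac14\min\{1,u^2\}$. In the middle case, use

$$1-(1-u)\exp(u)=u^2\int_0^1v\exp(uv)\,dv\ge\bigl(1-2\exp(-1)\bigr)u^2.$$

Let $\Lambda=\sum_f\min\{1,\ln^2\lambda_f\}$, summed over the findable edges. This quantity is not random, and

$$\mathbb E\sum_{f\text{ due}}2\lambda_f\le k-\Lambda/4.\tag{7}$$

It remains to show that the saving $\Lambda/4$ pays for the last two terms of (6), up to $O(\Gamma)$. Let $\Lambda_j$ be the part of $\Lambda$ that comes from edges found in phase $j$. Every excess is below $1$, so $D_j\le2\Lambda_j+2X_j$.

Choose $\alpha$ with $(72+24C)\alpha\le1/8$. Outside the exceptional event, Observations 3 and 4 give $X_j\le C\alpha D_j+O(\Gamma)$, and therefore $D_j\le4\Lambda_j+O(\Gamma)$. Together with Observation 2, this bounds the last two terms of (6) by

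$$\left(72\alpha+\tfrac18+24C\alpha\right)\Lambda+O(\Gamma)\le\Lambda/4+O(\Gamma).$$

We always have $ALG\le3(2k+1)$, so the exceptional event contributes $O(1)$ to the expectation. By (7), $\mathbb E[ALG]\le k+O(\Gamma)$. ∎

## 4 Robustness analysis

On path-disjoint graphs, the optimal randomized ratio is $k+1$ for every bound on the error that is at least two [2]. We first show that this fails on general graphs. We then show that the leading term survives when the error is $o(k)$.

### 4.1 Lower bound

**Theorem 3.** *For every $k\ge3$, there is an apex tree on which no randomized algorithm is $(k+1)$-competitive, even when it is given a prediction with error at most $5$.*

*Proof.* Use the graph of Section 3.1 with $L=m=1$, $N=k$ and a small $\mu\le1/2$. Predict a fixed set of $k-1$ of the $k$ edges at $t$. In every instance $(x,f)$, this prediction is wrong on at most three edges at $t$ and on at most two gates.

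Let $a$ and $b$ be the short and long gates of $x$, and put $\gamma=\mu/(2k(2k+2))$. Use the weights $w_f=y(f)$, except that $w_a=y(a)-\gamma$ and $w_b=y(b)+\gamma$. Let $Y=\sum y(f)$ and $Q=\sum y(f)^2$, now summed over all of $C(x)$. By (1),

$$\sum_f w_fT_f\ge Y^2+\frac\mu2\cdot[\text{some pocket is overpaid}]+\gamma(T_b-T_a).$$

Apply Lemma 1 with $j=1$. There are two cases.

- The roads $R_1,\dots,R_{k-1}$ are all short. If $x\ne v_k$, then $a\prec b$, so $T_b-T_a\ge2-\mu$. If $x=v_k$, the pockets of $a$ and $b$ are the last two, so $T_b-T_a\ge-(2-\mu)$. Hence $\mathbb E_x[T_b-T_a]\ge(2-\mu)(k-2)/k\ge1/2$.
- One of these roads is long. Then a pocket is overpaid when $x=v_k$. We always have $T_b-T_a\ge-(2k+1)$, so the expected gain over $Y^2$ is at least $\mu/(2k)-\gamma(2k+1)=\gamma$.

In both cases $\mathbb E_x\sum w_fT_f\ge Y^2+\gamma/2$. On the other hand, $\sum w_fy(f)=Q+\gamma\mu$ and $(k+1)Q=Y^2+k\mu^2$. A ratio of $k+1$ would therefore imply, by (2),

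$$\gamma/2\le k\mu^2+(k+1)\gamma\mu.$$

Since $\gamma$ is proportional to $\mu$, this is false for small $\mu$. ∎

### 4.2 An algorithm for general graphs

The predicted edges that are in fact open cut $P^*$ into segments. We test a predicted edge at distance $\rho$ at a rate proportional to $\rho^{-2}$. With this rate, the costs of discovering the segments add up no faster than their lengths.

Fix $\delta\le1/2$ with $1/\delta$ an integer. The *targets* are $t$ and the edges of $B$. The agent *tests* a target by deliberately walking to it, or to its nearer endpoint. The *bases* are $s$ and the endpoints of the predicted edges that have been tested and found open. The algorithm has a current scale $R$, and it does not test edges of cost greater than $R/\delta$.

A *sweep* of a set of targets with radius $\rho$ visits a given set of bases. At each base, the agent considers $G-B$ without the edges known to be blocked. While an untested target of the set is within distance $\rho$ in this graph, the agent follows a shortest route towards it and returns to the base. Each such walk either tests the target or reveals a new edge of $F\setminus B$.

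We link every new base to the base from which it was discovered, by the open walk just used and the tested edge. These links form a tree. A sweep moves between bases by a depth-first traversal of this tree, starting and ending at $s$.

Put $\tau=\delta^3R^2$ and $\rho_i=\delta R(1+\delta)^i$. Let $I$ be the least index with $\rho_I\ge R/\delta$.

**Algorithm 2: RandSweep**

```
R ← δ · dist_G(s,t)
repeat until t is reached:                                  (an epoch)
    repeat δ^(-3) times:                                    (a round)
        Step 1. Sweep all targets with radius δR from all bases,
                including those created during this sweep.
        Step 2. Let Z be the current set of bases.
                Draw an independent uniform W_f in [0,1] for each target f.
                For i = 1, ..., I:
                    sweep {f : W_f ≤ τ/ρ_i²} with radius ρ_i from Z.
    R ← 2R
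```

**Theorem 4.** *On every graph, if the prediction has error $\eta$, then RandSweep has competitive ratio at most $(1+15\delta)(k+2)+O(\delta^{-6}\eta)$.*

*Proof.* For the analysis, let the agent continue until the end of the step in which $t$ is tested. This can only increase the cost. Let $R_{\rm end}$ be the final scale.

Consider Step 2 of a round that begins this step with $n$ untested targets. Let $d(f)$ be the distance from $Z$ to the target $f$ in $G-B-F$. After Step 1, every untested target that is eligible at this scale has $d(f)>\delta R$. Let $\rho(f)$ be the least $\rho_i\ge d(f)$, if one exists, so that $\rho(f)\le(1+\delta)d(f)$.

Such a target is tested exactly when $W_f\le\tau/\rho(f)^2$, and the walk that tests it costs at most $2\rho(f)$. These events are independent, and each has probability at most $\delta$. Let $Y$ be the number of targets tested. Since $2\rho\le D+\rho^2/D$ for every $D>0$,

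$$\mathbb E[\text{cost of the tests in Step 2}]\le D\,\mathbb E[Y]+n\tau/D.\tag{8}$$

*Early epochs.* Call an epoch early if $R<\delta\,OPT$. The values of $\tau$ over all early rounds sum to at most $\frac43\delta^2OPT^2$. By (8) with $D=\delta\,OPT$, their Step 2 tests have expected cost at most $\frac73\delta(k+1)OPT$.

*The other epochs.* Let $z$ be the length of $P^*$ from its last base to $t$, with $z=0$ once $t$ is tested. Define

$$D=(1+\delta)^2z,\qquad\Phi=(n+1)D.$$

Neither $n$ nor $z$ ever increases.

At the start of Step 2, let $f^*$ be the first target on $P^*$ after its last base, at distance $\sigma\le z$ along $P^*$. It is untested, by the choice of that base. Since $R/\delta\ge OPT$, it is eligible and $d(f^*)\le\sigma\le R/\delta$. So it is tested with probability at least $\tau/((1+\delta)\sigma)^2$, and in that case $z$ decreases by at least $\sigma$.

If $D'$ is the new value of $D$, then $\Phi$ decreases by $DY+(n+1-Y)(D-D')$. Given that $f^*$ is tested, the expectation of $n+1-Y$ is at least $(1-\delta)n$. The expected decrease of $\Phi$ is therefore at least

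$$D\,\mathbb E[Y]+(1-\delta)\,n\tau/\sigma\ \ge\ D\,\mathbb E[Y]+n\tau/D,$$

because $(1-\delta)(1+\delta)^2\ge1$. By (8), the Step 2 tests of these epochs have total expected cost at most $(1+\delta)^2(k+2)OPT$.

*The final scale.* In each of these steps, the expected decrease of $z$ is at least $\tau/(4\,OPT)$. The sum $T$ of their values of $\tau$ thus satisfies $\mathbb E[T]\le4\,OPT^2$. In particular, the algorithm terminates almost surely. Either $R_{\rm end}\le OPT$, or the preceding epoch is complete and not early, in which case $T\ge R_{\rm end}^2/4$. By Jensen's inequality, $\mathbb E[R_{\rm end}]\le5\,OPT$.

*The remaining costs.* The tests in Step 1 cost at most $2\delta R_{\rm end}(k+1)$ in total. At most $\eta$ walks are interrupted, each at cost at most $4R_{\rm end}/\delta$.

The tree of bases has at most $2\eta$ links, each of length at most $3R/\delta$. An epoch has $\delta^{-3}(I+1)=O(\delta^{-5})$ sweeps. So all moves between bases cost $O(\delta^{-6}\eta R_{\rm end})$.

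Altogether, the ratio is at most

$$(1+\delta)^2(k+2)+\left(\tfrac73+10\right)\delta(k+1)+O(\delta^{-6}\eta),$$

which gives the stated bound. ∎

If the error is known to be at most $\eta_0$, where $1\le\eta_0\le k$, we can take $\delta=\Theta((\eta_0/k)^{1/7})$. The ratio is then $k+O(k^{6/7}\eta_0^{1/7})$, which is $(1+o(1))k$ when $\eta_0=o(k)$. By contrast, deterministic algorithms need ratio $2k+1$ already with two errors [2].

## 5 Tradeoffs between consistency and robustness

As in [2], let $P_{pred}$ be a shortest $s$–$t$ path of $G-B$, and let $c_{pred}$ be its cost. If no such path exists, the prediction is certainly wrong, and we run our algorithms unchanged.

**Theorem 5.** *For $0<\epsilon\le k$, there is a randomized $[1+\epsilon,\,(1+1/\epsilon)\,r]$-competitive algorithm in each of the following cases:*

1. *on apex trees, with $r=k+O(k^{1/3}\log^3k)$, for $k\ge2$ and any error;*
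2. *on all graphs, with $r=(1+15\delta)(k+2)+O(\delta^{-6}\eta)$, where $\eta$ is the error and $\delta$ is as in Theorem 4.*

*Proof.* Run ApexSearch in the first case and RandSweep in the second. Let $A$ be the cost of the uninterrupted run. Until it sees a prediction error, either algorithm moves by round trips from $s$ whose planned lengths are known in advance. Let $H$ be the largest of these lengths. We have $H\le6\,OPT$ in the first case, and $\mathbb E[H]\le20\,OPT/\delta$ in the second.

Draw $V$ independently and uniformly from $[0,2\epsilon c_{pred}]$. As long as no error has been seen, check before each trip whether its planned length would bring the total distance above $V$. The first time this happens, explore $P_{pred}$. If it is blocked, return to $s$ and resume the run, ignoring what was seen.

If the prediction is correct, the cost is at most $V+c_{pred}$, whose expectation is $(1+\epsilon)OPT$.

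Otherwise $\eta\ge1$. The additional exploration costs at most $2c_{pred}$, and it occurs only if $V<A+H$. Its expected cost is thus at most $\mathbb E[A+H]/\epsilon$. Theorems 2 and 4 complete the proof. ∎

By the lower bound $k+k/\epsilon$ of [2], this robustness is optimal up to a factor $1+o(1)$ as $k\to\infty$, uniformly in $\epsilon$. This holds on apex trees, and on all graphs when the error is known to be $o(k)$.

The exact value $k+k/\epsilon$ cannot be achieved on all apex trees. Theorem 1 rules it out as soon as $\epsilon$ exceeds a suitable constant times $k^{2/3}$, and Theorem 3 rules it out at $\epsilon=k$ for every $k\ge3$. This does not contradict the conjecture of [2], which concerns path-disjoint graphs.

We leave open whether the ratio $(1+o(1))k$ can be achieved on all graphs without predictions, and whether the logarithmic factor in Theorem 2 is necessary.
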